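\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Prediction without entropy: a short proof for the Lasso in dense regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bratsberg, Thoresen and Goeman gave a bound on the prediction error of the Lasso under a dense joint latent variable model. Their proof relies on sample eigenvalue asymptotics, covering numbers, a chaining inequality and an oracle inequality. We replace this machinery by one integral against a Laplace density and an elementary estimate of the design. The proof is self-contained and gives constants that are free of the sample size, the number of predictors and the confidence level. It also lowers the leading factor from $21/2$ to $4$ and removes the condition $p\ge n$. As in the original proof, the design is divided by its largest singular value and the noise is sub-Gaussian. The normalization matters: for the unscaled design, we show that the printed statement is false if its constant may depend neither on $p$ nor on the design, and we prove it with an explicit design-dependent constant.
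\end{abstract}

\textbf{Keywords:} Lasso; latent variable models; prediction error; effective rank; method of mixtures.

\section{Introduction}

When many predictors and an outcome share a few latent causes, the regression coefficient vector $\bg_0$ is typically dense, and yet the Lasso \citep{tibshirani} can predict well. \citet{btg} studied this phenomenon with omics data in mind. For $n$ observations, $p\ge n$ predictors, $m$ latent variables and error variance $\sigma^2$, write
\begin{align}
u_t=C\sigma^2\left(\frac{(m+c_0p^{-1})^{1/2}}{\sqrt2-1}+t\right).
\label{eq:ut}
\end{align}
Their Theorem 1 asserts that there are positive constants $C$ and $c_0$ such that, for $t>0$ and $p\ge c_0$, the Lasso $\hat\bg$ with $\lambda=u_t^{4/3}\|\bg_0\|_1^{-1/3}$ satisfies
\begin{align}
\frac1n\|X(\bg_0-\hat\bg)\|_2^2\le\frac{21}{2n}\,u_t^{4/3}\|\bg_0\|_1^{2/3}
\label{eq:printed}
\end{align}
with probability at least $1-e^{-t^2}$. We give an elementary proof, and make explicit the normalization under which $C$ is a constant.

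\subsection{The entropy approach}

The only earlier proof we know of is the original one. It first divides $X$ by its largest singular value. It then uses the eigenvalue asymptotics of \citet{cai} to cover the image of the $\ell_1$-sphere, and applies Corollary 5.2 of \citet{vdgl}. That corollary rests on a weighted empirical process inequality proved by chaining \citep[Corollary 14.6]{bvdg}. The form of \eqref{eq:printed} comes from a further oracle inequality, Theorem 4.1 of \citet{vdgl}; see \citet[Lemma 3.1]{hl}.

Three steps of this argument would need repair. The entropy condition is checked at one radius, whereas the corollary requires every radius in $(0,1]$. The non-spiked sample eigenvalues are treated as bounded, although they can be of order $p/n$ (Appendix \ref{app:example}). Finally, a factor larger than one is dropped from the failure probability. Our proof uses none of these steps.

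\subsection{An alternative argument}

The task is to control the correlation between the noise and every possible fitted direction at once. We average the Gaussian likelihood ratio over a Laplace density. The average has expectation at most one, so Markov's inequality bounds it from above. Shifting the density in any direction costs only an $\ell_1$-penalty, so Jensen's inequality bounds the same average from below in terms of that direction. Comparing the two bounds gives the uniform control.

The device is not ours. Averaging likelihood ratios is the method of mixtures \citep{robbins}, and its use for dimension-free uniform bounds is familiar from PAC-Bayesian theory \citep{catoni}. The shift of a Laplace density followed by Jensen's inequality appears in \citet[Lemma 2]{castillo}, where it bounds the denominator of a posterior. Also close are \citet{my}, who bound $\ell_1$-penalized regret by Bayes mixtures, and \citet[Sections 5.5 and 6.1]{pz}, who bound the Gaussian width of the $\ell_1$-ball in this way without chaining. \citet{dhl} obtain different entropy-free bounds for correlated designs by projecting on a subset of the columns. Our contribution is to show that the plain Laplace mixture yields the exponents and the tail in \eqref{eq:printed}, and that the only quantity it asks of the design is easy to control under the latent variable model.

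\subsection{Illustrative example}
\label{sec:example}

To see why the scale of the design must be specified, let
\begin{align}
y=f+\epsilon,\qquad x_j=f+e_j,\qquad j=1,\dots,p,
\label{eq:example}
\end{align}
where $f,\epsilon,e_1,e_2,\dots$ are independent standard normal variables. Every entry of $\bg_0$ equals $1/(p+1)$. Fix $n$, $C$, $c_0$ and $t$, leave the design unscaled, and let $p$ grow. The penalty stays bounded while the columns fill up $\mathbb R^n$, so in the limit the Lasso interpolates the outcome. Hence $\|X(\bg_0-\hat\bg)\|_2^2$ converges to a $\chi_n^2$ variable. Its upper $e^{-t^2}$-quantile grows like $t^2$, whereas \eqref{eq:printed} allows only $t^{4/3}$.

Thus, for the unscaled design, no deterministic $C$ free of $p$ and $t$ makes the statement true, even if it may depend on $n$. Appendix \ref{app:example} gives the details.

\subsection{Outline of the paper}

Section \ref{sec:model} sets out the model and the one property of the design that we need. Section \ref{sec:lasso} states the theorem and compares it with the printed version, and Section \ref{sec:discussion} discusses its interpretation. The whole proof is in Appendix \ref{app:proofs}. Appendix \ref{app:other} deals with the other normalizations and is not needed for the theorem.

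\section{Joint latent variable model}
\label{sec:model}

Following \citet{btg}, let
\begin{align*}
y=\bb^T\mathbf f+\epsilon,\qquad \bx=A^T\mathbf f+\mathbf e,
\end{align*}
with $A\in\mathbb R^{m\times p}$. Here $\mathbf f$, $\mathbf e$ and $\epsilon$ are centered and mutually uncorrelated, with covariances $I_m$, $\Psi$ and $\sigma^2>0$. The quantities $m$, $\bb$, $\sigma$ and the law of $\mathbf f$ do not change with $p$. The two structural conditions are:
\begin{enumerate}
\item[A.1] The spectrum of $\Psi$ lies in an interval $[k,K]\subset(0,\infty)$ that does not depend on $p$.
\item[A.2] As $p\to\infty$, the matrix $AA^T/p$ converges to a positive definite matrix $\Gamma$.
\end{enumerate}
Put $\Sigma=A^TA+\Psi$ and $\bg_0=\Sigma^{-1}A^T\bb$. We take $\bg_0\ne0$, as the formula for $\lambda$ requires.

From $n$ independent observations we form $X\in\mathbb R^{n\times p}$, $\by\in\mathbb R^n$ and the noise $\bxi=\by-X\bg_0$. Throughout, the noise is sub-Gaussian given the design: for a fixed $\tau>0$,
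\begin{align}
\E\big[\exp(\mathbf v^T\bxi)\mid X\big]\le\exp(\tau^2\|\mathbf v\|_2^2/2)\qquad\text{for all }\mathbf v\in\mathbb R^n.
\label{eq:noise}
\end{align}
This assumption is implicit in the original theorem, since the corollary invoked in its proof concerns a fixed design with independent, centered, sub-Gaussian errors. If $(y,\bx)$ is normal, then $\bxi$ is normal and independent of $X$, and \eqref{eq:noise} holds automatically with $\tau^2=\sigma^2+\|\bb\|_2^2$.

Let $\|\cdot\|_\op$ denote the largest singular value and $\|\cdot\|_F$ the Frobenius norm. The normalized design and its coefficient vector are
\begin{align*}
Z=X/\|X\|_\op,\qquad \bt_0=\|X\|_\op\,\bg_0,\qquad\text{so that}\quad Z\bt_0=X\bg_0.
\end{align*}
Every row and every column of $Z$ has Euclidean norm at most one. If $X=0$, we set $Z=0$; the prediction error is then zero and the bounds below count as satisfied.

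The number $\|Z\|_F^2$ is the effective rank of $X^TX$. One pervasive factor is enough to keep it small, with no moment conditions on the predictors beyond those above.

\begin{proposition}
\label{prop:design}
Under A.1 and A.2, there are constants $c_0>0$ and $B\ge1$ such that
\begin{align*}
\E\exp(3\|Z\|_F)\le e^B\qquad\text{for all }n\ge1\text{ and }p\ge c_0.
\end{align*}
\end{proposition}

\section{Lasso prediction under the joint latent variable model}
\label{sec:lasso}

The Lasso on the normalized design is any
\begin{align}
\hat\bt\in\argmin_{\bt\in\mathbb R^p}\big\{\|\by-Z\bt\|_2^2+\lambda\|\bt\|_1\big\}.
\label{eq:lasso}
\end{align}
On the original scale, the estimate is $\hat\bg=\hat\bt/\|X\|_\op$. The criterion follows the convention of \citet{hl}, to which equation (4) of \citet{btg} and their benchmark $\lambda\propto\sigma\sqrt{n\log p}$ refer. Their equation (3) instead divides the squared loss by $n$, and the same estimator then has tuning parameter $\lambda/n$. Without this adjustment, $C$ cannot be free of $n$ (Appendix \ref{app:example}).

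The main step holds for every design and uses neither A.1 nor A.2.

\begin{proposition}
\label{prop:fixed}
Let $u>0$ and $\lambda=u^{4/3}\|\bt_0\|_1^{-1/3}$. Under \eqref{eq:noise},
\begin{align*}
\Prob\Big(\|Z(\bt_0-\hat\bt)\|_2^2>4u^{4/3}\|\bt_0\|_1^{2/3}\;\Big|\;X\Big)\le\exp\Big(3\|Z\|_F-\frac{u^2}{4\tau^2}\Big).
\end{align*}
\end{proposition}

Averaging over the design gives the theorem of \citet{btg}.

\begin{theorem}
\label{thm:main}
Suppose that A.1, A.2 and \eqref{eq:noise} hold. There are positive constants $C$ and $c_0$, not depending on $n$, $p$ or $t$, with the following property. For all $n\ge1$, $p\ge c_0$ and $t>0$, the Lasso \eqref{eq:lasso} with
\begin{align*}
\lambda=\left[C\sigma^2\left(\frac{(m+c_0p^{-1})^{1/2}}{\sqrt2-1}+t\right)\right]^{4/3}\|\bt_0\|_1^{-1/3}
\end{align*}
satisfies
\begin{align}
\frac1n\|Z(\bt_0-\hat\bt)\|_2^2\le\frac4n\left[C\sigma^2\left(\frac{(m+c_0p^{-1})^{1/2}}{\sqrt2-1}+t\right)\right]^{4/3}\|\bt_0\|_1^{2/3}
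\label{eq:main}
\end{align}
with probability at least $1-e^{-t^2}$, taken over both the design and the noise.
\end{theorem}

\begin{description}
\item[Remark 1] Every other scaling follows by substitution. The Lasso for the design $sZ$ with penalty $s\lambda$ has the same fitted values as \eqref{eq:lasso}. Hence the theorem holds for the design $sZ$ and the coefficient vector $\bt_0/s$, with $C\sqrt s$ in place of $C$. Taking $s=\sqrt n$ normalizes the top eigenvalue of $X^TX/n$ to one, and the constant remains free of $p$. Taking $s=\|X\|_\op$ returns $X$ and $\bg_0$.

\item[Remark 2] Let $\tilde\omega_1\ge\tilde\omega_2\ge\cdots$ be the eigenvalues of $X^TX/n$, and let $\rho=\sum_{j>m}\tilde\omega_j/\tilde\omega_1$ be the partial effective rank of \citet{btg}. We have $\|Z\|_F\le\sqrt{m+\rho}\le m\sqrt{1+\rho}$ and $(\sqrt2-1)^{-2}>3$. Conditionally on $X$, Proposition \ref{prop:fixed} therefore gives \eqref{eq:main} with
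\[
C\sigma^2=2\tau(1+\rho)^{1/4}.
\]
The original proof starts from $\tilde\omega_{m+1}/\tilde\omega_1\le c_0/p$ and $p\ge n$, which imply $\rho\le c_0$. Under that premise, Proposition \ref{prop:fixed} alone proves the theorem. Proposition \ref{prop:design} serves to remove the premise.
\end{description}

For completeness, we also prove the statement exactly as printed, with the unscaled design and the loss divided by $n$. Section \ref{sec:example} shows that a uniform constant is then impossible, so we give one that depends on the design.

\begin{proposition}
\label{prop:verbatim}
Assume \eqref{eq:noise}, condition on $X\neq0$, and let $L$ be the largest Euclidean norm of a column of $X$. In \eqref{eq:ut}, take any $c_0\ge0$, $t>0$ and
\[
C\sigma^2\ge\sqrt L\,\max\{2\tau\sqrt n,\ \|X\bg_0\|_2\}.
\]
Let $\lambda=u_t^{4/3}\|\bg_0\|_1^{-1/3}$, and let $\hat\bg$ minimize $n^{-1}\|\by-X\bg\|_2^2+\lambda\|\bg\|_1$. Then \eqref{eq:printed} holds with probability at least $1-e^{-t^2}$, again with $4$ in place of $21/2$.
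\end{proposition}

Since $\|X\bg_0\|_2\le L\|\bg_0\|_1$, this constant can be chosen free of $p$ whenever $L$ and $\|\bg_0\|_1$ stay bounded as $p$ grows.

\section{Discussion}
\label{sec:discussion}

The proof explains the exponents in the bound. For unit noise level, smoothing by the Laplace density costs a multiple of $\|Z\|_F^2/\lambda^2$, and the penalty costs $\lambda\|\bt_0\|_1$. Balancing the two gives the powers $-1/3$ and $2/3$. No gap in the sample spectrum is involved, and the latent structure enters only through the effective rank.

The dependence on $p$ should be read with care. The factor $u_t$ decreases with $p$, but $\|\bt_0\|_1=\|X\|_\op\|\bg_0\|_1$ need not. In the example \eqref{eq:example}, it is of order $\sqrt{np}$, so the right-hand side of \eqref{eq:main} is of order $p^{1/3}n^{-2/3}$. We therefore do not claim that the bound decreases with $p$, or that it always improves on the classical slow rate. The simulations of \citet{btg}, in which the penalty is tuned separately for each $p$, are unaffected by this, but the improvement they show calls for a different explanation.

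\appendix

\section{Proofs for Sections \ref{sec:model} and \ref{sec:lasso}}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:design}}

For large $p$, let $\mathbf a\in\mathbb R^p$ be the first row of $A$ scaled to unit length, and put $h=\mathbf a^T\bx/\sqrt p$. By A.2, $A\mathbf a/\sqrt p$ converges to a vector $\mathbf g\ne0$, namely the first column of $\Gamma$ divided by $\sqrt{\Gamma_{11}}$. By A.1, $\mathbf a^T\mathbf e/\sqrt p$ has variance at most $K/p$. Hence $\E(h-\mathbf g^T\mathbf f)^2\to0$, and
\[
\E e^{-h^2}\to\E e^{-(\mathbf g^T\mathbf f)^2}<1.
\]
Choose $c,c_0>0$ such that $\E e^{-h^2}\le e^{-2c}$ for $p\ge c_0$. The $n$ independent copies $h_i$ of $h$ satisfy $p\sum_ih_i^2=\|X\mathbf a\|_2^2\le\|X\|_\op^2$. By Markov's inequality, the event $G=\{\|X\|_\op^2\ge cnp\}$ thus has
\[
\Prob(G^c)\le e^{cn}\,\E e^{-\sum_ih_i^2}\le e^{-cn}.
\]

We always have $\|Z\|_F\le\sqrt n$. On $G$, summing over the rows gives
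\[
3\|Z\|_F\le\tfrac94+\|Z\|_F^2\le\tfrac94+\sum_{i=1}^nU_i,\qquad U_i=\min\Big\{1,\frac{\|\bx_i\|_2^2}{cnp}\Big\}.
\]
The $U_i$ are independent, and $\E e^{U_i}\le1+2\E U_i\le e^{2T/(cn)}$, where $T=\sup_p\operatorname{tr}(\Sigma)/p$ is finite by A.1 and A.2. Therefore
\[
\E e^{3\|Z\|_F}\le e^{9/4+2T/c}+e^{3\sqrt n-cn}\le e^{9/4+2T/c}+e^{9/(4c)}=:e^B.
\]
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:fixed}}

Condition on $X$. Dividing $\by,\bxi,\bt_0,\hat\bt,u$ and $\lambda$ by $\tau$, we may assume that $\tau=1$. Write
\[
F=\|Z\|_F,\qquad q=u^2/4-3F,\qquad r=u^2/\lambda,
\]
so that $r^2=\lambda\|\bt_0\|_1=u^{4/3}\|\bt_0\|_1^{2/3}$. We may assume that $q>0$, since otherwise there is nothing to prove.

Let $\pi$ be the probability density on $\mathbb R^p$ proportional to $\exp(-\lambda\|\bw\|_1/4)$. Its coordinates are independent, with mean zero and variance $32/\lambda^2$. Define
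\[
\ell(\bw)=\bxi^TZ\bw-\tfrac12\|Z\bw\|_2^2,\qquad M=\int e^{\ell(\bw)}\pi(\bw)\,d\bw.
\]
By \eqref{eq:noise} and Tonelli's theorem, $\E M\le1$. Hence $M\le e^q$ with probability at least $1-e^{-q}$. We work on this event from now on.

For every $\bd\in\mathbb R^p$, the triangle inequality gives $\pi(\bd+\bw)\ge e^{-\lambda\|\bd\|_1/4}\pi(\bw)$. Shifting the variable of integration by $\bd$ and applying Jensen's inequality, we obtain
\[
q\ge\log M\ge\int\ell(\bd+\bw)\pi(\bw)\,d\bw-\frac\lambda4\|\bd\|_1=\ell(\bd)-\frac{16F^2}{\lambda^2}-\frac\lambda4\|\bd\|_1.
\]
Apply this to $\kappa\bd$, divide by $\kappa$, and take the infimum over $\kappa>0$:
\[
\bxi^TZ\bd-\frac\lambda4\|\bd\|_1\le\inf_{\kappa>0}\Big\{\frac\kappa2\|Z\bd\|_2^2+\frac{q+16F^2/\lambda^2}{\kappa}\Big\}=\sqrt{2q+32F^2/\lambda^2}\;\|Z\bd\|_2.
\]
The square root is at most
\[
\sqrt{2q}+\frac{6F}\lambda\le\frac\lambda4+\frac{2q+6F}{\lambda}=\frac\lambda4+\frac r2,
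\]
by the arithmetic--geometric mean inequality. Also $\|Z\bd\|_2\le\|\bd\|_1$, because the columns of $Z$ have norm at most one. Consequently,
\begin{align}
2\bxi^TZ\bd\le\lambda\|\bd\|_1+r\|Z\bd\|_2\qquad\text{for all }\bd\in\mathbb R^p.
\label{eq:key}
\end{align}

Now take $\bd=\hat\bt-\bt_0$ and $V=\|Z\bd\|_2$. The criterion \eqref{eq:lasso} is no larger at $\hat\bt$ than at $\bt_0$. Together with \eqref{eq:key} and $\|\bd\|_1\le\|\hat\bt\|_1+\|\bt_0\|_1$, this gives
\[
V^2\le2\bxi^TZ\bd+\lambda\|\bt_0\|_1-\lambda\|\hat\bt\|_1\le rV+2r^2.
\]
Thus $(V-2r)(V+r)\le0$, and $V^2\le4r^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

Take $c_0$ and $B$ from Proposition \ref{prop:design}, and set $C=2\tau\sqrt B/\sigma^2$. Then $u_t^2/(4\tau^2)\ge B(1+t)^2\ge B+t^2$. By Proposition \ref{prop:fixed} with $u=u_t$, the bound \eqref{eq:main} fails with probability at most
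\[
e^{-B-t^2}\,\E e^{3\|Z\|_F}\le e^{-t^2}.
\]
\hfill$\blacksquare$

\section{Supplemental results on the normalization}
\label{app:other}

\subsection{Details of the illustrative example}
\label{app:example}

Model \eqref{eq:example} has $m=\sigma=1$, $A=(1,\dots,1)$ and $\Psi=I_p$, so A.1, A.2 and \eqref{eq:noise} hold.

\paragraph{The scale of the design.}
Fix $n,C,c_0,t$ and let $p\to\infty$. Apply the Lasso to the unscaled $X$ with $\lambda=u_t^{4/3}\|\bg_0\|_1^{-1/3}$, which stays bounded. Whether or not the loss is divided by $n$, the optimality conditions give $|X_j^T\mathbf R|\le n\lambda/2$ for every column $X_j$, where $\mathbf R=\by-X\hat\bg$.

Let $\bphi\in\mathbb R^n$ collect the $n$ values of $f$. Given $\bphi$, the columns are independent $\mathcal N(\bphi,I_n)$ vectors, so they are almost surely dense in $\mathbb R^n$. For any $N>0$ and all large $p$, each standard basis vector multiplied by $N$ thus lies within distance one of a column. It follows that
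\[
(N/\sqrt n-1)\|\mathbf R\|_2\le n\lambda/2.
\]
As $N$ is arbitrary, $\mathbf R\to0$ almost surely. The law of large numbers gives $X\bg_0\to\bphi$, so $X(\hat\bg-\bg_0)\to\by-\bphi\sim\mathcal N(0,I_n)$.

With $D=\frac{21}2[C(1+\sqrt2+t)]^{4/3}$, the probability that \eqref{eq:printed} fails therefore converges to
\[
\Prob(\chi_n^2>D)\ge(2\pi)^{-1/2}\exp\{-(\sqrt D+1)^2/2\}.
\]
Since $D=\mathcal O(t^{4/3})$, this exceeds $e^{-t^2}$ for large $t$. For fixed $C$ and $t$, the limit $\Prob(\chi_n^2>D)$ even tends to one as $n$ grows. Note also that $XX^T/p\to\bphi\bphi^T+I_n$, so the sample eigenvalues $\tilde\omega_2,\dots,\tilde\omega_n$ are asymptotic to $p/n$.

\paragraph{The scale of the loss.}
Now use the normalized design and the $\lambda$ of Theorem \ref{thm:main}, but divide the loss in \eqref{eq:lasso} by $n$. Fix $C,c_0,t$ and let $p=n\to\infty$. Since $\|\bt_0\|_1\le\|X\|_F=\mathcal O_P(n)$, we have $(n\lambda)^{-1}=\mathcal O_P(n^{-2/3})$. On the other hand, $\|Z^T\by\|_\infty\le\|\by\|_2=\mathcal O_P(n^{1/2})$. With probability tending to one, $2\|Z^T\by\|_\infty<n\lambda$, and so $\hat\bt=0$. The prediction error is then $\|X\bg_0\|_2^2/n$, which tends to one in probability, whereas the bound is $\mathcal O_P(n^{-1/3})$.

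\subsection{Proof of Proposition \ref{prop:verbatim}}

Put $r=u_t^2/\lambda=u_t^{2/3}\|\bg_0\|_1^{1/3}$, $S=\|X\bg_0\|_2$ and $V=\|X(\bg_0-\hat\bg)\|_2$. Multiplying $S\le L\|\bg_0\|_1$ by $S^2\le u_t^2/L$ gives $S\le r$.

Averaging \eqref{eq:noise} over $\mathbf v\sim\mathcal N(0,I_n/(2\tau^2))$ gives $\E\exp\{\|\bxi\|_2^2/(4\tau^2)\}\le2^{n/2}$. With probability at least $1-e^{-t^2}$, we therefore have $L\|\bxi\|_2^2\le4\tau^2L(n+t^2)\le u_t^2$, and hence
\[
2\|\bxi\|_2\le\lambda/L+L\|\bxi\|_2^2/\lambda\le\lambda/L+r.
\]
Compare the criterion at $\hat\bg$ and at $0$, and use $\|X\hat\bg\|_2\le L\|\hat\bg\|_1$:
\[
V^2-S^2\le2\bxi^TX\hat\bg-n\lambda\|\hat\bg\|_1\le r\|X\hat\bg\|_2\le r(V+S).
\]
Thus $V\le S+r\le2r$. \hfill$\blacksquare$

\end{document}
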